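\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof for a Two-dimensional Optimal Stopping Problem under Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alvarez and Christensen determined the value and an equilibrium of a two-sided stopping problem under drift ambiguity, where the payoff is a non-negative, measurable, and linearly homogeneous function of two independent geometric Brownian motions. We derive their theorem from a single change of measure identity, which holds for all priors and all stopping times. The only restriction on the discount rate is the one under which their harmonic functions are defined: it must exceed the lowest growth rate of the numeraire. The identity gives their one-sided theorems as well, and shows that the drift conditions in those theorems are unnecessary when the discount rate exceeds the lowest growth rates of both factors.
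\end{abstract}

\section{Introduction}

An ambiguity averse decision maker who chooses when to stop plays a game against nature, which chooses the prior. If the payoff is a homogeneous function of two factors, the natural policy is to wait until their ratio leaves an interval. In the original variables this interval is an unbounded cone. In the reduced variable nature controls the discount rate as well as the drift, and may be able to make that rate negative. Either way, the bounded submartingales which settle the one-factor problem are not available. Our objective is to give a short verification of the solution which does not need them.

The maxmin criterion goes back to \citet{GS}, and the continuous time model of $\kappa$-ambiguity to \citet{CE}. \citet{NO} applied that model to irreversible investment, while \citet{Ri} and \citet{CR} developed the general theory of stopping with multiple priors. \citet{Ch} solved the problem for linear diffusions by maximizing the ratio of the payoff to suitably pasted harmonic functions. \citet{AC}, henceforth AC, carried this approach over to two geometric Brownian motions. Their main result, Theorem 3.5, gives the value and an equilibrium between two maximum points of the ratio. Its proof pastes together solutions of three Euler equations and checks smoothness and convexity. It then derives localized submartingale inequalities, computes a mean exit time from the scale function, speed measure, and Green function of the ratio process, and appeals to optional sampling. The later studies \citet{AC2,AC3} treat other payoffs in a similar way, and we know of no other proof of the theorem.

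We work instead with the elasticity of the harmonic function. It solves one autonomous first order equation and is trapped between two constant solutions, so that there is nothing to paste. It\^o's formula and a completion of the square then show that the discounted harmonic function can be absorbed into \emph{any} prior. This shifts the density generator by a bounded amount and leaves a factor which is at least one, and which equals one for the worst case prior. Both equilibrium inequalities can be read off from this identity, once it is observed that a Brownian motion with bounded drift leaves every bounded interval. The proof uses no convexity, localization, uniform integrability estimate, or theory of linear diffusions. It covers at once both parameter regimes in which AC define their harmonic functions, that is, all parameters satisfying \eqref{standing} below.

The harmonic functions and the worst case priors are those of AC. Absorbing a positive martingale into the measure and maximizing the remaining ratio is the method of \citet{BL} for a single prior, a form of Doob's $h$-transform (see also \citet{LU} and \citet{CI}). Passing to the elasticity is the classical Riccati substitution. What we add is that the transformation can be applied to all priors, including those under which the discounted harmonic function is not a martingale.

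Section 2 sets up the problem, and Section 3 proves the theorem and its one-sided versions. Section 4 recovers the closed formulas of AC and treats two examples. Section 5 concludes.

\section{Underlying Dynamics and Problem Setting}

Let $W=(W_1,W_2)$ be a standard two-dimensional Brownian motion under $\mathbb{P}$, relative to a filtration $(\mathcal{F}_t)$ satisfying the usual conditions, and let $\T$ be the set of stopping times. We write $\R_+=(0,\infty)$. The factors start from $(x,y)\in\R_+^2$ and evolve as
\[
dX_t=\mu_XX_t\,dt+\sigma_XX_t\,dW_{1t},\qquad dY_t=\mu_YY_t\,dt+\sigma_YY_t\,dW_{2t},
\]
with $\mu_X,\mu_Y\in\R$ and $\sigma_X,\sigma_Y>0$. Put $Z_t=X_t/Y_t$, $z=x/y$, and $\Sigma=(\sigma_X^2+\sigma_Y^2)^{1/2}$.

For a bounded progressively measurable process $\eta=(\eta_1,\eta_2)$, called a density generator, let
\[
\M_t^\eta=\exp\Big(-\int_0^t\eta_s\cdot dW_s-\frac12\int_0^t\|\eta_s\|^2ds\Big).
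\]
We use the theorems of Novikov and Girsanov in the following form \citep[Section 3.5]{KS}. The process $\M^\eta$ is a martingale, so that $d\Q^\eta=\M_n^\eta\,d\mathbb{P}$ consistently defines a probability measure on each $\mathcal{F}_n$, and $W_t+\int_0^t\eta_s\,ds$ is a $\Q^\eta$-Brownian motion on each $[0,n]$. In particular,
\begin{equation}\label{logZ}
\begin{split}
d\log Z_t&=b(\eta_t)\,dt+\Sigma\,dB_t,\\
b(\eta)&=\mu_X-\mu_Y-\tfrac12(\sigma_X^2-\sigma_Y^2)-\sigma_X\eta_1+\sigma_Y\eta_2,
\end{split}
\end{equation}
where $B$ is a standard $\Q^\eta$-Brownian motion. As usual, equivalence with $\mathbb{P}$ is meant on finite horizons. For $\tau\in\T$ and an $\mathcal{F}_\tau$-measurable $H\ge0$ we accordingly write
\begin{equation}\label{bayes}
\E^\eta[H;\tau<\infty]:=\lim_{n\to\infty}\E^{\Q^\eta}\big[H1_{\{\tau\le n\}}\big]
=\E^{\mathbb{P}}\big[\M^\eta_\tau H1_{\{\tau<\infty\}}\big].
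\end{equation}
The equality follows from $\E^{\mathbb{P}}[\M^\eta_n\mid\mathcal{F}_{\tau\wedge n}]=\M^\eta_{\tau\wedge n}$ and monotone convergence. For $H=1$ this quantity is denoted by $\Q^\eta(\tau<\infty)$, and it is at most one.

Given $\kappa>0$, nature chooses from the set $\Theta$ of density generators with values in $[-\kappa,\kappa]^2$. The payoff $F:\R_+^2\to[0,\infty)$ is measurable and positively homogeneous of degree one, and the problem is to determine
\[
V_\kappa(x,y)=\sup_{\tau\in\T}\inf_{\theta\in\Theta}J(\tau,\theta),\qquad
J(\tau,\theta)=\E^\theta\big[e^{-r\tau}F(X_\tau,Y_\tau);\tau<\infty\big].
\]
Throughout we assume, as AC do when defining their harmonic functions, that
\begin{equation}\label{standing}
r>\mu_Y-\kappa\sigma_Y.
\end{equation}

The following elementary fact is all that the main theorem requires about exit times. Notice that $\eta$ need not belong to $\Theta$.

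\begin{lemma}\label{exit}
Let $0<z_1<z<z_2<\infty$ and $\tau=\inf\{t\ge0:Z_t\notin(z_1,z_2)\}$. Then $\Q^\eta(\tau<\infty)=1$ for every bounded density generator $\eta$.
\end{lemma}

\begin{proof}
Let $C$ be a bound for $|b(\eta_t)|$. By \eqref{logZ}, on $\{\tau>n\}$ we have $\Sigma|B_k-B_{k-1}|\le C+\log(z_2/z_1)$ for $k=1,\dots,n$. Under $\Q^\eta$ these $n$ events are independent and have a common probability $\rho<1$. Hence $\Q^\eta(\tau>n)\le\rho^n\to0$.
\end{proof}

\section{Optimal Timing Policy}

We begin with the harmonic functions. For $a\in\R$ and $\theta\in[-\kappa,\kappa]^2$ let
\begin{align*}
v(a)&=\big(\sigma_Xa,\ \sigma_Y(1-a)\big),\\
q_\theta(a)&=\tfrac12\Sigma^2a(a-1)+\mu_Xa+\mu_Y(1-a)-r-\theta\cdot v(a).
\end{align*}
These are the volatility and the growth rate of $e^{-rt}X_t^aY_t^{1-a}$ under the constant generator $\theta$. The lowest growth rate is
\[
q(a)=\min_{\theta\in[-\kappa,\kappa]^2}q_\theta(a)=q_{(0,0)}(a)-\kappa\sigma_X|a|-\kappa\sigma_Y|1-a|,
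\]
and it is attained at $\vartheta(a)=\kappa(\sgn a,\sgn(1-a))$. Here $\sgn0$ may be given any value in $[-1,1]$.

The function $q$ is locally Lipschitz, tends to $+\infty$ at $\pm\infty$, and satisfies $q(0)<0$ by \eqref{standing}. Let $\varphi$ be its largest negative zero and $\psi$ its smallest positive zero, and let $p$ solve
\begin{equation}\label{riccati}
\tfrac12\Sigma^2p'(s)=-q(p(s)),\qquad p(0)=0.
\end{equation}
By uniqueness, $p$ never meets the constant solutions $\varphi$ and $\psi$ of the differential equation. It therefore exists on $\R$ and, since $q<0$ on $(\varphi,\psi)$, increases strictly from $\varphi$ to $\psi$. For $c\in\R_+$ put
\[
h_c(z)=\exp\Big(\int_0^{\log(z/c)}p(s)\,ds\Big),
\]
and put $h_0(z)=z^\psi$ and $h_\infty(z)=z^\varphi$. The elasticity $p_c(z)=zh_c'(z)/h_c(z)$ equals $p(\log(z/c))$, $\psi$, and $\varphi$ in these three cases. Finally, for $c\in[0,\infty]$ let
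\[
\Pi_c(z)=\frac{F(z,1)}{h_c(z)},\qquad \theta^c_t=\vartheta(p_c(Z_t)).
\]
Then $\theta^c\in\Theta$. These $h_c$, $\Pi_c$, and $\theta^c$ are exactly those of AC. This is checked in Section \ref{closed}, but the closed formulas play no part in the proofs below.

\begin{lemma}\label{key}
Let $c\in[0,\infty]$ and $\theta\in\Theta$, and put
\[
a_t=p_c(Z_t),\qquad \eta_t=\theta_t-v(a_t),\qquad A_t=\int_0^t\big(q_{\theta_s}(a_s)-q(a_s)\big)\,ds.
\]
Then $\eta$ is bounded, $A\ge0$, and $A\equiv0$ if $\theta=\theta^c$. For every $\tau\in\T$,
\begin{equation}\label{identity}
J(\tau,\theta)=yh_c(z)\,\E^\eta\big[e^{A_\tau}\Pi_c(Z_\tau);\tau<\infty\big].
\end{equation}
\end{lemma}

\begin{proof}
The claims on $\eta$ and $A$ follow from $a_t\in[\varphi,\psi]$ and the definition of $q$. The function $s\mapsto\log h_c(e^s)$ has first derivative $p_c(e^s)$ and continuous second derivative $-2q(p_c(e^s))/\Sigma^2$. It\^o's formula under $\mathbb{P}$ thus gives
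\[
d\log h_c(Z_t)=a_t\,d\log Z_t-q(a_t)\,dt.
\]
Let $N_t=e^{-rt}Y_th_c(Z_t)$. Since $\|v(a)\|^2=\Sigma^2a(a-1)+\sigma_X^2a+\sigma_Y^2(1-a)$, we obtain
\begin{align*}
d\log N_t&=a_t\,d\log X_t+(1-a_t)\,d\log Y_t-\big(r+q(a_t)\big)\,dt\\
&=v(a_t)\cdot dW_t+\big(q_{(0,0)}(a_t)-q(a_t)-\tfrac12\|v(a_t)\|^2\big)\,dt.
\end{align*}
Add $d\log\M^\theta_t=-\theta_t\cdot dW_t-\frac12\|\theta_t\|^2dt$ and use $\|\theta\|^2+\|v\|^2=\|\theta-v\|^2+2\theta\cdot v$. The result is
\[
d\log(\M^\theta_tN_t)=-\eta_t\cdot dW_t-\tfrac12\|\eta_t\|^2dt+dA_t,
\]
that is, $\M^\theta_tN_t=yh_c(z)\M^\eta_te^{A_t}$ for all $t\geq 0$, $\mathbb{P}$-a.s. By homogeneity, $e^{-rt}F(X_t,Y_t)=N_t\Pi_c(Z_t)$. Hence \eqref{identity} follows from \eqref{bayes}.
\end{proof}

Choosing $\theta=\theta^c$ in \eqref{identity} shows that
\begin{equation}\label{upper}
J(\tau,\theta^c)\le yh_c(z)\sup\Pi_c\qquad\text{for all }\tau\in\T.
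\end{equation}
If instead $\tau$ is the exit time of Lemma \ref{exit}, then $e^{A_\tau}\ge1$ and $Z_\tau\in\{z_1,z_2\}$ on $\{\tau<\infty\}$, and $\Q^\eta(\tau<\infty)=1$. So \eqref{identity} gives
\begin{equation}\label{lower}
J(\tau,\theta)\ge yh_c(z)\min\big(\Pi_c(z_1),\Pi_c(z_2)\big)\qquad\text{for all }\theta\in\Theta.
\end{equation}
The main theorem of AC (their Theorem 3.5) is the case in which these two bounds agree.

\begin{theorem}[Two-sided case]\label{two}
Assume \eqref{standing}. Let $c^*\in[0,\infty]$, and suppose that $\Pi_{c^*}$ attains its maximum $\lambda$ over $\R_+$ at two points $z_1^*<z_2^*$. Put $I=(z_1^*,z_2^*)$. The following hold whenever $x/y\in I$.
\begin{itemize}
\item[(A)] $V_\kappa(x,y)=\lambda yh_{c^*}(x/y)$.
\item[(B)] If $\Pi_{c^*}(x/y)<\lambda$, then $V_\kappa(x,y)>F(x,y)$. In particular, if $\Pi_{c^*}<\lambda$ on $I$, the cone $\{x/y\in I\}$ lies in the continuation region.
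\item[(C)] If $\tau^*\in\T$ equals $\inf\{t\ge0:Z_t\notin I\}$ $\mathbb{P}$-a.s., then $(\Q^{\theta^{c^*}},\tau^*)$ is an equilibrium:
\[
J(\tau,\theta^{c^*})\le J(\tau^*,\theta^{c^*})\le J(\tau^*,\theta)\qquad\text{for all }\tau\in\T,\ \theta\in\Theta.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $U=\lambda yh_{c^*}(z)$. By \eqref{upper} and \eqref{lower},
\[
J(\tau,\theta^{c^*})\le U\le J(\tau^*,\theta)\qquad\text{for all }\tau\in\T,\ \theta\in\Theta.
\]
The first inequality gives $V_\kappa(x,y)\le U$ and the second gives $V_\kappa(x,y)\ge U$, proving (A). Taking $\tau=\tau^*$ and $\theta=\theta^{c^*}$ shows that $U=J(\tau^*,\theta^{c^*})$, proving (C). Finally, $U-F(x,y)=yh_{c^*}(z)(\lambda-\Pi_{c^*}(z))$, proving (B).
\end{proof}

Since $V_\kappa\ge F$, the bound \eqref{upper} also contains Proposition 3.3 of AC:
\begin{equation}\label{stop}
V_\kappa(x,y)=F(x,y)\quad\text{if $x/y$ maximizes $\Pi_c$ for some $c\in[0,\infty]$.}
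\end{equation}

\begin{remark}
The process $N$ is unbounded before $\tau^*$, so finiteness of $\tau^*$ under the worst case prior does not by itself justify optional sampling. Moreover, the inequality $\E^\theta[N_\tau;\tau<\infty]\ge N_0$, stated for all $\tau$ in Lemma 3.2 of AC, needs a restriction on $\tau$. For $c=0$ and $\theta=\theta^0$, the process $N$ is a driftless geometric Brownian motion, and the inequality fails at the first time $N$ reaches $N_0/2$. Both points are settled above by applying Lemma \ref{exit} to $\Q^\eta$ rather than to the prior.
\end{remark}

For single boundary policies only the exit argument changes. We shall use that $q$ coincides with the convex quadratics $q_{(-\kappa,\kappa)}$, $q_{(\kappa,\kappa)}$, and $q_{(\kappa,-\kappa)}$ on $(-\infty,0]$, $[0,1]$, and $[1,\infty)$, respectively. Since $q(0)<0$, it follows that
\begin{equation}\label{psi}
\psi>1\iff q(1)<0\iff r>\mu_X-\kappa\sigma_X.
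\end{equation}

\begin{theorem}[One-sided cases]\label{one}
Assume \eqref{standing}, let $z^*\in\R_+$, and consider either of the following cases.
\begin{itemize}
\item[(i)] $c^*=0$, $I=(0,z^*)$, $\tau^*=\inf\{t\ge0:Z_t>z^*\}$ $\mathbb{P}$-a.s., and
\begin{equation}\label{extra}
r>\mu_X-\kappa\sigma_X\quad\text{or}\quad\mu_X-\mu_Y>\kappa(\sigma_X+\sigma_Y)+\tfrac12\Sigma^2.
\end{equation}
\item[(ii)] $c^*=\infty$, $I=(z^*,\infty)$, and $\tau^*=\inf\{t\ge0:Z_t<z^*\}$ $\mathbb{P}$-a.s.
\end{itemize}
Then, for $z\in I$,
\begin{equation}\label{lowerone}
J(\tau^*,\theta)\ge yh_{c^*}(z)\Pi_{c^*}(z^*)\qquad\text{for all }\theta\in\Theta.
\end{equation}
If $\Pi_{c^*}$ attains its maximum $\lambda$ at $z^*$, then (A)--(C) of Theorem \ref{two} hold with these $I$ and $\tau^*$.
\end{theorem}

\begin{proof}
Let $\eta$ be as in Lemma \ref{key} with $c=c^*$. Direct substitution gives
\[
b(\theta-v(a))=\Sigma^2(a-\tfrac12)+\mu_X-\mu_Y-\sigma_X\theta_1+\sigma_Y\theta_2=q_\theta'(a).
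\]
In case (i), the drift of $\log Z$ under $\Q^\eta$ is therefore at least $\delta=q_{(\kappa,-\kappa)}'(\psi)$. Under the first alternative in \eqref{extra}, $q_{(\kappa,-\kappa)}$ is negative at $1$ and vanishes at $\psi>1$. The second alternative says that $q_{(\kappa,-\kappa)}'(0)>0$. Either way $\delta>0$ by convexity, and
\[
\Q^\eta(\tau^*>n)\le\Q^\eta\big(\Sigma B_n\le\log(z^*/z)-\delta n\big)\to0.
\]
In case (ii), the drift is at most $q_{(-\kappa,\kappa)}'(\varphi)$. This number is negative, because $q_{(-\kappa,\kappa)}$ vanishes at $\varphi<0$ and is negative at $0$. Again $\Q^\eta(\tau^*>n)\to0$.

As $Z_{\tau^*}=z^*$ on $\{\tau^*<\infty\}$, the identity \eqref{identity} yields \eqref{lowerone}. The proof of Theorem \ref{two} now applies with \eqref{lowerone} in place of \eqref{lower}.
\end{proof}

This contains both one-sided theorems of AC. They assume the second alternative of \eqref{extra} in case (i), and $\mu_X-\mu_Y<\frac12\Sigma^2-\kappa(\sigma_X+\sigma_Y)$ in case (ii).

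AC also indicate that the representation of the value as a smallest majorant, proved for linear diffusions by \citet{Ch}, extends to their setting in some cases. Under \eqref{extra}, the bounds above give it whether or not the ratios $\Pi_c$ attain their suprema. The proof is a variant of Christensen's intermediate value argument.

\begin{theorem}\label{rep}
Assume \eqref{standing} and \eqref{extra}. Then for all $(x,y)\in\R_+^2$, with the value $+\infty$ allowed,
\[
V_\kappa(x,y)=\min_{c\in[0,\infty]}\big(yh_c(x/y)\sup\Pi_c\big).
\]
\end{theorem}

\begin{proof}
Write $V=V_\kappa(x,y)$. By \eqref{upper} it suffices to find $c$ such that
\[
G(c,w):=yh_c(z)\Pi_c(w)=yF(w,1)\exp\Big(\int_w^zp_c(s)\frac{ds}{s}\Big)
\]
is at most $V$ for all $w\in\R_+$. By dominated convergence $G(\cdot,w)$ is continuous on $[0,\infty]$. Hence the sets
\[
\Lambda_-=\bigcup_{w<z}\{c:G(c,w)>V\},\qquad \Lambda_+=\bigcup_{w>z}\{c:G(c,w)>V\}
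\]
are open in $[0,\infty]$. They are disjoint by \eqref{lower}, and \eqref{lowerone} shows that $0\notin\Lambda_+$ and $\infty\notin\Lambda_-$. Since $[0,\infty]$ is connected, some $c$ belongs to neither. As also $G(c,z)=F(x,y)\le V$, this $c$ is as required.
\end{proof}

\section{Explicit Illustrations}

\subsection{The Harmonic Functions in Closed Form}\label{closed}

We first confirm that our definitions agree with those of AC. In their notation, the roots of $q_{(-\kappa,\kappa)}$, $q_{(\kappa,\kappa)}$, and $q_{(\kappa,-\kappa)}$ are $\varphi_{-\kappa}<\psi_{-\kappa}$, $\hat\varphi_\kappa<\hat\psi_\kappa$, and $\varphi_\kappa<\psi_\kappa$, the last pair being used only if $r>\mu_X-\kappa\sigma_X$. Thus $\varphi=\varphi_{-\kappa}$. By \eqref{psi}, $\psi=\psi_\kappa$ if $r>\mu_X-\kappa\sigma_X$, and $\psi=\hat\psi_\kappa$ otherwise. This identifies $h_0$ and $h_\infty$.

Let $c\in\R_+$. Define $l>1$ by $p(\log l)=1$ if $\psi>1$, and put $l=\infty$ otherwise. Since $p$ is increasing,
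\[
\theta^c_t=\kappa\big(\sgn(Z_t-c),\ \sgn(lc-Z_t)\big),
\]
which is the generator of AC. On each nonempty interval among $(0,c)$, $(c,lc)$, and $(lc,\infty)$, the vector $\theta=\vartheta(p_c)$ is constant. Because $z^2h_c''/h_c=zp_c'+p_c^2-p_c$, equation \eqref{riccati} becomes there the Euler equation
\[
\tfrac12\Sigma^2z^2h_c''+(\mu_X-\mu_Y-\sigma_X\theta_1+\sigma_Y\theta_2)zh_c'+(\mu_Y-\sigma_Y\theta_2-r)h_c=0.
\]
If $\alpha<\beta$ are the roots of $q_\theta$ and $w\in\R_+$ is an endpoint of the interval, then
\[
h_c(z)=h_c(w)\left(\frac{\beta-p_c(w)}{\beta-\alpha}\Big(\frac zw\Big)^{\alpha}+\frac{p_c(w)-\alpha}{\beta-\alpha}\Big(\frac zw\Big)^{\beta}\right).
\]
On the first two intervals take $w=c$, where $h_c=1$ and $p_c=0$. If $l<\infty$, take $w=lc$ on the third. There $p_c=1$, and the formula on the second interval gives
\[
l^{\hat\psi_\kappa-\hat\varphi_\kappa}=\frac{\hat\psi_\kappa(1-\hat\varphi_\kappa)}{\hat\varphi_\kappa(1-\hat\psi_\kappa)},\qquad
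h_c(lc)=\frac{\hat\psi_\kappa}{\hat\psi_\kappa-1}\,l^{\hat\varphi_\kappa}.
\]
We have obtained formula (3.5) of AC when $l=\infty$, and their formula (3.6) when $l<\infty$.

\subsection{Floor Option}

The two examples that follow are taken from AC. In both we assume $r>\max(\mu_X-\kappa\sigma_X,\mu_Y-\kappa\sigma_Y)$.

For $F(x,y)=\max(x,y)$, the ratio $\Pi_c(z)$ is the larger of $1/h_c(z)$ and $z/h_c(z)$. These functions have elasticities $-p_c$ and $1-p_c$. The first therefore peaks at $c$ with value $1$, and the second at $lc$ with value $c/c^*$, where $c^*=h_1(l)/l$. The peaks are equally high for $c=c^*$, so Theorem \ref{two} gives
\[
V_\kappa(x,y)=yh_{c^*}(x/y)\qquad\text{for }c^*<x/y<lc^*.
\]
The point $c$ maximizes $\Pi_c$ if $c\le c^*$, and $lc$ does so if $c\ge c^*$. By \eqref{stop}, $V_\kappa=F$ everywhere else.

\subsection{Compound Option}

Let $F(x,y)=\min((x-Ky)^+,(My-x)^+)$ with $0<K<M$, and put $L=(K+M)/2$. The elasticity of $F(\cdot,1)$ is $z/(z-K)$ on $(K,L)$ and $-z/(M-z)$ on $(L,M)$. It is decreasing while $p_c$ is nondecreasing, so $\Pi_c$ is maximal where their difference changes sign. For $c=0$ and $c=\infty$ this happens at
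\[
z_1^*=\min\Big(\frac{\psi K}{\psi-1},L\Big)\qquad\text{and}\qquad z_2^*=\max\Big(\frac{\varphi M}{\varphi-1},L\Big),
\]
respectively. Theorem \ref{one} gives $V_\kappa(x,y)=y(z_1^*-K)(z/z_1^*)^\psi$ for $z<z_1^*$ and $V_\kappa(x,y)=y(M-z_2^*)(z/z_2^*)^\varphi$ for $z>z_2^*$.

The point $L$ maximizes $\Pi_L$. At any other $z\in[z_1^*,z_2^*]$ the elasticity of the payoff lies in $[\varphi,\psi]$, and so equals $p_c(z)$ for some $c$. By \eqref{stop}, $V_\kappa=F$ for $z\in[z_1^*,z_2^*]$. This example uses both one-sided cases with the same parameters. Theorem \ref{one} permits this, whereas the two drift conditions of AC exclude each other.

\section{Conclusions}

Under \eqref{standing}, the two-sided theorem of Alvarez and Christensen follows from the identity \eqref{identity} and the fact that a Brownian motion with bounded drift leaves a bounded interval. The one-sided theorems require in addition only the sign of the drift after the change of measure.

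The proof relies on the boundedness of the elasticity and on the constant volatility of $\log Z$. It would be of interest to see how far it extends to models such as the integral options of \citet{AC2}, where the equation for the elasticity is no longer autonomous.

\end{document}
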